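# Equivalence of regression curves under adaptive dosing: what common parameters are worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for the equivalence of two dose response curves gain power if the curves are assumed to share parameters, but their level then depends on this assumption. We study how much of the gain remains if doses can be chosen adaptively. For normal errors and models whose non-common parameters enter linearly, no sequential trial is more powerful, at two distinct curves, than a two-arm trial at the dose of maximal deviation. We construct a trial which replaces the model by a known Hölder bound of order $s>2$ on the difference of the curves. For all large sample sizes $n$ it keeps its level on this whole class. If the deviation has a unique non-degenerate maximum, its power falls short of the two-arm power by $O(n^{-(s-2)/(3s-2)})$. For normal errors, no sequential design and test can improve this worst-case order, and for $s\le 2$ the shortfall does not vanish. In smooth identifiable parametric models the order is $n^{-1/3}$, which is in general also sharp. Thus, for a fixed margin and local alternatives with such a maximum, common parameters save at most $O(n^{2/3})$ patients in these parametric models when the remaining parameters enter linearly.

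## 1 Introduction

Dose response curves are often compared between two groups, such as two regions or two regimens, in order to show that they differ by a clinically irrelevant amount. The null hypothesis states that their maximal deviation is at least a margin $\varepsilon$, and equivalence is claimed if it is rejected. Such trials need many patients, so it is tempting to buy power with model assumptions.

Liu et al. (2009) and Gsteiger et al. (2011) based equivalence tests on confidence bands. Dette et al. (2018) proposed a more powerful constrained bootstrap test, which Dette et al. (2024) extended to multi-regional trials. Möllenhoff et al. (2019) obtained a further substantial gain by assuming that the curves have parameters in common. They stressed that this assumption has to be verified, and described a trade-off between power and robustness. All these papers use doses fixed in advance, as does the design theory of Dette and Schorning (2016) and Feller et al. (2017).

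It is natural to ask whether the trade-off belongs to the problem or to the fixed design. The work closest to this question concerns the maximum of a single regression function. Following Kiefer and Wolfowitz (1952), Chen (1988) and Polyak and Tsybakov (1990) found the best sequential rate for its location. Its value can be estimated at rate $n^{-1/2}$; see Mokkadem and Pelletier (2007) and, for Hölder smoothness $s>2$, Belitser et al. (2012). Wu et al. (2022) proved a central limit theorem with almost the variance available at a known maximizer. In the limit, that variance can also be reached by searching with $o(n)$ observations and evaluating with the rest. These results assume a non-degenerate maximum, whereas a test must keep its level at every null curve. They also do not say how many observations the lack of a model costs.

In this paper we determine the order of this cost over all sequential designs and tests, at alternatives with a unique non-degenerate maximal deviation. In Section 2 we bound the power attainable with common parameters under normal errors. We then construct a trial which needs only a smoothness bound and approaches the power of a two-arm trial. In Section 3 we show that its rate is optimal, and that smoothness two is the threshold for the phenomenon. Section 4 revisits a scenario of Möllenhoff et al. (2019). All proofs are given in the appendix.

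## 2 Methodology

### 2.1 Sequential trials and models with common parameters

Let $\mathcal D=[0,1]$ be the dose range. The $t$th patient is taken from group $\ell_t\in\{1,2\}$, receives the dose $d_t\in\mathcal D$ and has the response

$$Y_t=m_{\ell_t}(d_t)+\sigma_{\ell_t}\eta_t,\qquad t=1,\dots,n .$$

The errors $\eta_t$ are independent and identically distributed with mean 0 and variance 1. A *trial* chooses each $(\ell_t,d_t)$ from the earlier data, possibly with independent randomization, and finally decides between

$$H_0:\|\Delta\|\ge\varepsilon\qquad\text{and}\qquad H_1:\|\Delta\|<\varepsilon .$$

Here $\Delta=m_1-m_2$, and $\|\cdot\|$ is the supremum norm on $\mathcal D$. A trial has *level $\alpha$ on* a set $\mathcal M$ of pairs $(m_1,m_2)$ if it rejects with probability at most $\alpha\in(0,1)$ at every null pair in $\mathcal M$.

Put $\sigma=\sigma_1+\sigma_2$ and $z=\Phi^{-1}(1-\alpha)$, and define

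$$\mu_n(\Delta)=\frac{\sqrt n\,(\varepsilon-\|\Delta\|)}{\sigma},\qquad \pi_n(\Delta)=\Phi(\mu_n(\Delta)-z).\tag{2.1}$$

We call $\pi_n$ the *two-arm power*. Up to rounding, it is the power of the one-sided normal test which treats all patients at the dose of maximal deviation, in the ratio $\sigma_1:\sigma_2$.

We first consider models with a common parameter $\beta_0$ of the form

$$m_\ell(d)=g_0(d,\beta_0)+\tilde\beta_\ell^{\,T}g(d,\beta_0),\qquad \tilde\beta_\ell\in\mathbb R^q,\quad \ell=1,2.\tag{2.2}$$

The dependence on $\beta_0$ is arbitrary.

**Theorem 2.1.** *Let the errors be normal. The following bounds hold even if the common parameters and the variances are known.*

*(a) Every trial with level $\alpha$ on the model (2.2) has power at most $\pi_n(\Delta)$ at each pair in this model with $0<\|\Delta\|<\varepsilon$.*

*(b) Let $\sigma_1=\sigma_2$ and $m_\ell(d)=E_0+Ed^H/(\tilde\beta_\ell^H+d^H)$, where $E_0$, $E>\varepsilon$ and $H>0$ are common and $\tilde\beta_\ell>0$. At each alternative with $\tilde\beta_1\tilde\beta_2\le1$, every trial with level $\alpha$ on this sigmoid Emax model has power at most*

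$$\Phi\Big(\frac{\mu_n(\Delta)}{1-\varepsilon^2/E^2}-z\Big).$$

The reason for (a) is that no choice of common parameters in (2.2) excludes a rescaling of $\Delta$, and a rescaling is best detected where $|\Delta|$ is largest. This is the geometry behind the theorem of Elfving (1952).

### 2.2 Testing equivalence without common parameters

Fix $L\ge1$. In this subsection the errors need not be normal and the variances are unknown. We assume only that

$$\mathbb E\eta_t^4\le L,\qquad 1/L\le\sigma_1,\sigma_2\le L.\tag{2.3}$$

For $0<s<\infty$ and $k=\lceil s\rceil-1$, let $\|f\|_{(s)}$ be the maximum of $\|f\|,\dots,\|f^{(k)}\|$ and the Hölder constant of order $s-k$ of $f^{(k)}$. Define

$$\mathcal M_s=\{(m_1,m_2):\ \|m_1-m_2\|_{(s)}\le L\}.$$

The individual curves need only be measurable.

The symbol $s=\infty$ stands for the parametric case. Write $\|f\|_{C^2}=\max_{i\le2}\|f^{(i)}\|$. We denote by $\mathcal M_\infty$ any given subset of $\mathcal M_3$ for which there is a finite set $G_0\subset\mathcal D$ such that any two of its members satisfy

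$$\|\Delta-\bar\Delta\|_{C^2}\le L\max_{\ell=1,2}\ \max_{d\in G_0}|m_\ell(d)-\bar m_\ell(d)|.\tag{2.4}$$

For large $L$ this covers smooth parametric models, with or without common parameters, whose parameter lies in a compact set and is identified by some fixed design with non-singular information matrix.

Fix $\kappa\in(0,1/4)$. A continuous function $f$ is called *regular*, written $f\in\mathcal R_\kappa$, if it has a *peak* $d_f$ of one of the following two types:

- $d_f\in[\kappa,1-\kappa]$ and $|f(d)|\le\|f\|-\kappa(d-d_f)^2$ for all $d$;
- $d_f\in\{0,1\}$ and $|f(d)|\le\|f\|-\kappa|d-d_f|$ for all $d$.

Regularity will be needed for the power, but not for the level.

For $2\le s<\infty$ put

$$w=w_n=n^{-\frac{s-2}{3s-2}},\qquad N=nw,\qquad a=\frac{s-1}{2s},\qquad r=N^{-\frac1{2s}}.\tag{2.5}$$

For $s=\infty$ put $w=w_n=n^{-1/3}$, $N=nw$, $a=1/2$ and $r=1$.

The trial is built from local fits. For $x\in\mathcal D$ and $M\ge1$, the estimate $\mathrm{Fit}(x,M)$ of $\Delta$ uses $\lceil M\rceil$ new patients per group and dose.

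- If $s<\infty$, use $\lceil s\rceil$ equidistant doses spanning $\{d\in\mathcal D:|d-x|\le M^{-1/(2s)}\}$. The fit is the polynomial of degree at most $\lceil s\rceil-1$ which interpolates the differences of the group means.
- If $s=\infty$, use the doses in $G_0$. Choose a pair in $\mathcal M_\infty$ whose maximal distance from the observed means is within $M^{-1/2}$ of the infimum. The fit is the difference of this pair.

We also need constants $\rho,\tau>0$, a finite grid $G$ and a finite list $\mathcal N$ of regular functions. They depend only on $s,L,\kappa$ and are specified in Section A.2.

**Algorithm 2.2** (adaptive equivalence trial, $2<s\le\infty$)

**(1) Screening.** Treat $\lceil N\rceil$ patients per group at each dose in $G$. Let $\hat\sigma_1,\hat\sigma_2$ be the sample standard deviations at one of these doses, truncated to $[1/L,L]$, and put $\hat\sigma=\hat\sigma_1+\hat\sigma_2$. Find the first $f\in\mathcal N$ which is within $\tau$ of all observed differences of means.

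If there is none, go to Step (6). If $f(d_f)<0$, reverse the sign of all differences from now on. If $d_f\in\{0,1\}$, put $x=d_f$ and $h=\Gamma=0$, and go to Step (5).

**(2) Search.** Let $\Pi$ be the projection onto $J=[d_f-\rho,d_f+\rho]$, and let $\lambda=1+\kappa/L$. Starting from $x_0=d_f$, compute

$$x_i=\Pi\big(x_{i-1}+\hat f_i'(x_{i-1})/L\big),\qquad \hat f_i=\mathrm{Fit}(x_{i-1},\lambda^i).$$

Stop at the first $i$ with $\lambda^i\ge N$, and put $x=x_i$.

**(3) Curvature.** Compute $\hat f=\mathrm{Fit}(x,N)$. Let $\hat c$ be $-\hat f''(x)$, truncated to $[\kappa,L]$.

**(4) Random audit.** Let $K$ be the smallest integer with $2^{-2aK}\le\sqrt w$. Select the level $j\in\{1,\dots,K\}$ with probability $p_j=2^{-(2a+1/2)j}$. With the remaining probability perform no audit and put $h=\Gamma=0$.

Let $b_0=0$, and for $i\ge1$ let $b_i$ be the slope at $x$ of $\mathrm{Fit}(x,2^iN)$. At level $j$, compute only $b_{j-1}$ and $b_j$, and put

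$$h=\frac{b_j-b_{j-1}}{\hat c\,p_j}.$$

If $|h|>\kappa r/2$, stop without rejecting. Otherwise put

$$\Gamma=\hat f(x+h)-\hat f(x)-h\hat f'(x)+\frac h2(b_j+b_{j-1}).$$

**(5) Two-arm stage.** Treat the remaining $n'$ patients at the dose $x+h$, taking $\lceil n'\hat\sigma_1/\hat\sigma\rceil$ of them from group 1. With $\bar Y_1,\bar Y_2$ the means of this stage, reject $H_0$ if and only if

$$\bar Y_1-\bar Y_2-\Gamma<\varepsilon-z_n\hat\sigma/\sqrt n,\qquad z_n=\Phi^{-1}(1-\alpha+C_0w).$$

**(6) Fallback** (only if the screening found no $f$). Divide the remaining patients as evenly as possible between the groups and $\lceil n^{1/5}\rceil+1$ equidistant doses spanning $\mathcal D$. Reject $H_0$ if all absolute differences of means are below $\varepsilon-(L+1)n^{-1/5}$.

**Theorem 2.3.** *Let $2<s\le\infty$ and assume (2.3). There are constants $C_0,C,n_0$, depending only on $s,L,\kappa,\alpha$ and, if $s=\infty$, the size of $G_0$, such that for all $n\ge n_0$:*

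*(a) Algorithm 2.2 has level $\alpha$ on $\mathcal M_s$.*

*(b) Its power is at least $\pi_n(\Delta)-Cw_n$ at every alternative in $\mathcal M_s$ for which $\Delta\in\mathcal R_\kappa$ or $\|\Delta\|<\varepsilon-(L+2)n^{-1/5}$.*

**Remark 2.4.** The dose $x$ misses an interior peak slightly, so a two-arm stage at $x$ underestimates $\|\Delta\|$. The bias can be of the order of $\sqrt w$ standard errors. Merely bounding it, and then optimizing $N$, gives the weaker rate $n^{-(s-2)/(4s-2)}$.

Step (4) turns this bias into variance by sampling one term of a telescoping sum, as in McLeish (2011) and Rhee and Glynn (2015). Here the terms cannot be computed, because they contain the unknown slope $\Delta'(x)$. They are linear in it, however, and the shift $h$ lets the patients of Step (5) measure them.

**Corollary 2.5.** *Assume the conditions of Theorem 2.3, and fix $0<\mu_-<\mu_+$. There is a constant $C'$ such that, for all large $n$, Algorithm 2.2 with $n+\lceil C'nw_n\rceil$ patients has power at least $\pi_n(\Delta)$ at every pair in $\mathcal M_s$ with $\Delta\in\mathcal R_\kappa$ and $\mu_n(\Delta)\in[\mu_-,\mu_+]$.*

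*If the errors are normal and this pair lies in a model (2.2), the algorithm is therefore at least as powerful there as every trial with $n$ patients and level $\alpha$ on that model.*

The number of additional patients is $O(n^{2s/(3s-2)})$ for the Hölder class and $O(n^{2/3})$ for a parametric model. No preliminary test of the common parameters is involved.

## 3 Optimality properties

We now show that the loss $w_n$ is unavoidable. The trials considered may change the dose after every patient, use randomization and know the variances.

**Theorem 3.1.** *Let the errors be normal and fix $\mu>0$. Let $(m_1^0,m_2^0)$ be a pair whose difference $\Delta_0$ is twice continuously differentiable, satisfies $\|\Delta_0\|=\varepsilon$, and belongs to $\mathcal R_{2\kappa}$ with an interior peak $d^*$. Consider either of the following cases.*

*(i) $2\le s<\infty$, $\mathcal M=\mathcal M_s$ and $\|\Delta_0\|_{(s)}<L$.*

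*(ii) $s=\infty$, and the pair has the form (2.2), where $g(\cdot,\beta_0)$ is twice continuously differentiable with a non-zero derivative at $d^*$. The set $\mathcal M$ contains all pairs obtained from it by sufficiently small changes of $\tilde\beta_1,\tilde\beta_2$.*

*Then there is $c>0$ such that, for all large $n$ and every trial with level $\alpha$ on $\mathcal M$, some pair in $\mathcal M$ with $\Delta\in\mathcal R_\kappa$ and $\mu_n(\Delta)\in[\mu/2,\mu]$ satisfies*

$$\mathbb P(\text{reject }H_0)\le\pi_n(\Delta)-c\,w_n.\tag{3.1}$$

*If instead $0<s<2$ and $\|\Delta_0\|_{(s)}<L$, every sequence of trials with level $\alpha$ on $\mathcal M_s$ has power at most $\alpha+o(1)$ at pairs whose difference is the positive multiple of $\Delta_0$ with $\mu_n=\mu$.*

In the setting of Theorem 3.1, the smallest worst-case loss against the two-arm power, over regular alternatives, is therefore as follows.

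| Class on which the level is required | Loss of power |
|---|---|
| $\mathcal M_s$, $s\le2$ | bounded away from zero |
| $\mathcal M_s$, $2<s<\infty$ | of exact order $n^{-(s-2)/(3s-2)}$ |
| $\mathcal M_\infty$ satisfying (ii) | of exact order $n^{-1/3}$ |

The derivative condition in (ii) says that the non-common parameters can move the peak. It holds, for example, for quadratic curves with a common placebo effect, where $g(d)=(d,d^2)^T$.

**Remark 3.2.** Some restriction on the peak is necessary in Theorem 2.3(b). For the parallel curves $\Delta_0\equiv\varepsilon<L$, the last conclusion of Theorem 3.1 holds for every finite $s$; see Section A.5.

## 4 Dose response example

Scenario 3 of Möllenhoff et al. (2019) compares two sigmoid Emax curves on $[0,10]$, a range which can be rescaled to $\mathcal D$. The curves share $E_0=0$, $E=5$ and $H=2$. The variances are equal, $\varepsilon=1$ and $\tilde\beta_1=1.3$. The margin is reached at $\tilde\beta_2=1.95$, with a non-degenerate peak at dose $1.59$.

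Their design allocates patients equally to the doses $0,1,2,5,10$. Suppose that the three common parameters are even known. Let $\Lambda(y)=1/(1+e^{-y})$, and let $I_\ell$ be the average of $\Lambda'(H\log(d/\tilde\beta_\ell))^2$ over the five doses. Then $I_1\approx0.02039$ and $I_2\approx0.02080$.

The derivative of $\|\Delta\|$ with respect to $H\log\tilde\beta_\ell$ is $\pm0.24E$. By the delta method, the efficient estimator of $\|\Delta\|$ has the asymptotic variance

$$\frac{0.24^2}{2}\Big(\frac1{I_1}+\frac1{I_2}\Big)\frac{\sigma^2}{n}\approx2.80\,\frac{\sigma^2}{n}.$$

For a fixed power at alternatives approaching this point, the limiting sample sizes relative to the two-arm trial are as follows.

| Design | Assumption | Relative sample size |
|---|---|---|
| Five fixed doses | Three known common parameters | $2.80$ |
| Any sequential design | Three known common parameters | at least $0.96^2\approx0.92$ |
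| Algorithm 2.2 | Hölder bound with $s>2$ | at most $1$ |

The second row is Theorem 2.1(b), and the third is Corollary 2.5. In this limit, adaptive dosing without a model needs little more than a third of the patients of the fixed design. The model and its common parameters could save less than 8% of the two-arm sample size.

## 5 Conclusion

Near the margin and at a regular peak, adaptive dosing removes the first-order trade-off between power and robustness for the models (2.2) with normal errors. For sigmoid Emax curves which differ only in their $ED_{50}$, it nearly does so if the variances are equal and $\varepsilon/E$ is small. What remains is a second-order loss, whose exact order is given by Theorems 2.3 and 3.1.

The results concern a fixed margin and large samples. They do not compare sample sizes for coinciding curves, and Remark 3.2 shows that a smoothness bound does not suffice for parallel ones. Algorithm 2.2 needs a continuous dose range and $O(\log n)$ interim analyses, and we have not optimized its constants or studied it in small samples. It also remains to determine the smallest loss of a trial which must be valid on $\mathcal M_s$ but efficient only on one prescribed submodel.

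## Appendix: Proofs

We first prove the bounds on the power (Section A.1). We then analyze the algorithm (Sections A.2 and A.3). Finally, we prove an inequality for sequential Gaussian experiments (Section A.4) and deduce Theorem 3.1 from it (Section A.5).

### A.1 Proof of Theorem 2.1

Let the $\eta_t$ be standard normal, let $q_t$ be determined by the past, and suppose that $\sum_{t=1}^{n+1}q_t^2=\mu^2$ is constant. Successive conditioning gives $\mathbb E\exp(y\sum q_t\eta_t-y^2\mu^2/2)=1$ for all real $y$. Hence

$$\sum_{t=1}^{n+1}q_t\eta_t\sim N(0,\mu^2).\tag{A.1}$$

Let $(m_1,m_2)$ be an alternative and $(m_1^0,m_2^0)$ a null pair in the model, with $\|m_\ell-m_\ell^0\|/\sigma_\ell\le\mu/\sqrt n$ for $\ell=1,2$. Put

$$X_t=\frac{Y_t-m^0_{\ell_t}(d_t)}{\sigma_{\ell_t}},\qquad q_t=\frac{(m_{\ell_t}-m^0_{\ell_t})(d_t)}{\sigma_{\ell_t}},\qquad q_{n+1}=\Big(\mu^2-\sum_{t\le n}q_t^2\Big)^{1/2}.$$

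Add an observation $X_{n+1}$ whose conditional law is $N(0,1)$ under the null pair and $N(q_{n+1},1)$ under the alternative. The likelihood ratio is $\exp(S-\mu^2/2)$, where $S=\sum_{t\le n+1}q_tX_t$.

By (A.1), $S$ has the laws $N(0,\mu^2)$ and $N(\mu^2,\mu^2)$, respectively. The Neyman–Pearson lemma bounds the power by $\Phi(\mu-z)$. This bound for adaptive Gaussian experiments is known; see Smith and Thakurta (2022).

For (a), let $t=\varepsilon/\|\Delta\|-1$. The curves $m_1^0=m_1+t\sigma_1\Delta/\sigma$ and $m_2^0=m_2-t\sigma_2\Delta/\sigma$ form a null pair in (2.2) with the same $\beta_0$. We can thus take $\mu=\mu_n(\Delta)$.

For (b), put $d^*=(\tilde\beta_1\tilde\beta_2)^{1/2}\in\mathcal D$. The curves are $E_0+E\Lambda(H\log(d/d^*)\pm u)$ for some $u\ge0$. Their maximal deviation is attained at $d^*$ and equals $E\tanh(u/2)$. We obtain a null pair by increasing $u$ to $u_0=2\operatorname{artanh}(\varepsilon/E)$. Since $\Lambda'\le1/4$, each curve changes by at most

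$$\frac E4(u_0-u)\le\frac{\varepsilon-\|\Delta\|}{2(1-\varepsilon^2/E^2)} .$$

Division by $\sigma_\ell=\sigma/2$ gives the assertion. ∎

### A.2 Local fits and screening

In this section and the next, $C$ denotes constants with the dependence allowed in Theorem 2.3, and $|X|_4=(\mathbb EX^4)^{1/4}$. Since $s>2$, we have $1/4<a\le1/2$. In particular $\sum_jp_j<1$. The definitions (2.5) give

$$N^{-1/2}r^{-2}=w,\qquad N^{-a}=rw,\qquad \sqrt n\,N^{-2a}=\sqrt w,\tag{A.2}$$

and $r^{s-2}=w$ if $s<\infty$.

**Lemma A.1.** *Let $\varrho=M^{-1/(2s)}$, with $\varrho=1$ if $s=\infty$. Uniformly in $x\in\mathcal D$, $M\ge1$ and $\mathcal M_s$, the estimate $\hat f=\mathrm{Fit}(x,M)$ satisfies*

$$\Big|\sup_{d\in\mathcal D,\,|d-x|\le\varrho}|\hat f^{(i)}(d)-\Delta^{(i)}(d)|\Big|_4\le CM^{-1/2}\varrho^{-i},\qquad i=1,2.$$

*Proof.* Each sample mean has an error of $L^4$-norm at most $CM^{-1/2}$.

Let $s<\infty$. On the window, $\Delta$ is its Taylor polynomial of degree $\lceil s\rceil-1$ plus a remainder whose $i$th derivative is at most $C\varrho^{s-i}=CM^{-1/2}\varrho^{-i}$ for $i\le2$. Interpolation reproduces the polynomial. The window has length between $\varrho$ and $2\varrho$, so the $i$th derivatives of the Lagrange basis are at most $C\varrho^{-i}$ on it. The bound follows.

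Let $s=\infty$. The fitted pair can be chosen measurably, from a countable family whose values on $G_0$ are dense among those of $\mathcal M_\infty$. Its distance from the true pair on $G_0$ is at most $M^{-1/2}$ plus twice the largest error of the means. Now apply (2.4). ∎

Put $\gamma=\min(s-2,1)$ and $\mathcal H=\{f:\|f\|_{(2+\gamma)}\le L\}$. This set contains all differences arising from $\mathcal M_s$, and it is compact in $C^2$ by the Arzelà–Ascoli theorem.

Choose $0<\rho\le\kappa/(8L)$ with $L\rho^\gamma\le\kappa/2$, and put $\tau_0=\kappa\rho^2/4$. By compactness, there are a finite grid $G$ and $\tau>0$ such that, for $f,\Delta\in\mathcal H$,

$$\max_G|f-\Delta|\le2\tau\quad\Longrightarrow\quad\|f-\Delta\|_{C^2}\le\tau_0.$$

Let $\mathcal N$ be a finite subset of $\mathcal H\cap\mathcal R_\kappa$ which is a $\tau/2$-net of this set in the supremum norm.

**Lemma A.2.** *Let $f\in\mathcal N$ with $f(d_f)>0$, and let $\Delta\in\mathcal H$ satisfy $\max_G|f-\Delta|\le2\tau$. If $d_f\in\{0,1\}$, then $\|\Delta\|=\Delta(d_f)$. Otherwise $-L\le\Delta''\le-\kappa$ on $J$, and $\|\Delta\|=\Delta(d^*)$ for an interior point $d^*$ of $J$.*

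*Proof.* If $|d-d_f|\ge\rho$, then

$$|\Delta(d)|\le\|f\|-\kappa\rho^2+\tau_0<\|f\|-\tau_0\le\Delta(d_f).$$

Regularity implies $\|f\|\ge\kappa/4$. Hence $\Delta(d)\ge\kappa/4-L\rho-\tau_0>0$ if $|d-d_f|\le\rho$. Thus $\|\Delta\|=\Delta(d^*)$ for some $d^*$ with $|d^*-d_f|<\rho$.

At an interior peak $f''(d_f)\le-2\kappa$, so $\Delta''\le-2\kappa+L\rho^\gamma+\tau_0\le-\kappa$ on $J$. If $d_f=1$, then $f'(1)\ge\kappa$. In this case $\Delta'\ge\kappa-L\rho-\tau_0>0$ on $[1-\rho,1]$, and so $d^*=1$. The case $d_f=0$ is symmetric. ∎

### A.3 Proof of Theorem 2.3 and Corollary 2.5

We first let $z_n=\Phi^{-1}(1-\alpha_n)$ with an arbitrary $\alpha_n\in[\alpha/2,\alpha]$. No constant below depends on this choice.

*Step 1: sample sizes.* We have $2^K\le2w^{-1/(4a)}$. Steps (1)–(4) therefore use at most $C2^KN\le Cnw^{1-1/(4a)}$ patients, which is below $n/2$ for large $n$. Given the screening data, their expected number is at most

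$$CN\Big(1+\sum_jp_j2^j\Big)\le Cnw,\tag{A.3}$$

because $2a>1/2$. All doses lie in $\mathcal D$, since $J\subset[7\kappa/8,1-7\kappa/8]$ and only shifts $|h|\le\kappa/2$ are used.

*Step 2: screening and fallback.* Let $\Omega$ be the event that all differences of means in Step (1) are within $\tau/2$ of $\Delta$. Put $e=|\hat\sigma_1-\sigma_1|+|\hat\sigma_2-\sigma_2|$. By (2.3) and (A.2),

$$\mathbb P(\Omega^c)+\mathbb Ee\le CN^{-1/2}\le Cw.\tag{A.4}$$

On $\Omega$, the screening finds a function $f$ if $\Delta\in\mathcal R_\kappa$. Whenever it finds one on $\Omega$, Lemma A.2 applies after the change of sign, whether or not $\Delta\in\mathcal R_\kappa$.

In Step (6), the number of patients in each cell is of order $n^{4/5}$. By Markov's inequality for fourth moments, the probability that some difference of means has an error above $n^{-1/5}$ is at most $Cn^{-3/5}\le Cw$. Otherwise Step (6) does not reject under $H_0$, because $\|\Delta'\|\le L$, and it rejects if $\|\Delta\|<\varepsilon-(L+2)n^{-1/5}$.

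In Steps 3–5 we condition on screening data in $\Omega$ for which some $f$ was found, and prove that

$$\big|\mathbb P(\text{reject})-\Phi(\mu_n(\Delta)-z_n)\big|\le C(w+e).\tag{A.5}$$

Steps 3 and 4 concern an interior peak.

*Step 3: accuracy of the search.* On $J$, the map $y\mapsto y+\Delta'(y)/L$ has a derivative in $[0,1-\kappa/L]$ and fixes $d^*$. Lemma A.1 gives

$$|x_i-d^*|_4\le(1-\kappa/L)|x_{i-1}-d^*|_4+C\lambda^{-ai}.$$

Since $\lambda^{-a}>1-\kappa/L$, it follows that $|x-d^*|_4\le CN^{-a}$.

Put $b=\Delta'(x)$, so that $|b|\le L|x-d^*|$. Let $\zeta$ be the supremum of $|\hat f''-\Delta''|$ over $\{d\in\mathcal D:|d-x|\le r\}$. We may imagine that all of $b_1,\dots,b_K$ are generated, and that the level is drawn independently afterwards. Lemma A.1 and (A.2) yield

$$|\zeta|_4\le Cw,\qquad |b_j-b|_4\le CN^{-a}2^{-aj},\quad 0\le j\le K.\tag{A.6}$$

If $h_j$ denotes the shift at level $j$, then

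$$\sum_{j=1}^Kp_j|h_j|_4^2\le CN^{-2a}\sum_{j=1}^K2^{j/2}\le CN^{-2a}w^{-1/2}.\tag{A.7}$$

By (A.2), the trial stops in Step (4) with probability at most $Cr^{-2}N^{-2a}w^{-1/2}=Cw^{3/2}$.

*Step 4: removal of the bias.* Put $T=0$ if there is no audit. At level $j$ put

$$T=h_j\Big(b-\frac{b_j+b_{j-1}}2\Big)=\frac{(b-b_{j-1})^2-(b-b_j)^2}{2\hat c\,p_j}.$$

Let $\xi=T-b^2/(2\hat c)$. Averaging over the level gives a telescoping sum, and so $\mathbb E\xi=-\mathbb E[(b-b_K)^2/(2\hat c)]$. From (A.2) and (A.6) we obtain

$$\sqrt n\,|\mathbb E\xi|\le C\sqrt w\,2^{-2aK}\le Cw,\qquad n\,\mathbb E\xi^2\le Cw\Big(1+\sum_j\frac{2^{-4aj}}{p_j}\Big)\le Cw.\tag{A.8}$$

The last series is again bounded because $2a>1/2$.

If the trial does not stop, then

$$\Delta(x+h)-\Gamma=\|\Delta\|+\xi+R_1+R_2,\tag{A.9}$$

where

$$R_1=(\Delta-\hat f)(x+h)-(\Delta-\hat f)(x)-h(\Delta-\hat f)'(x),\qquad R_2=\Delta(x)+\frac{b^2}{2\hat c}-\|\Delta\| .$$

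Put $R_1=0$ if it stops. Then $|R_1|\le\zeta h^2/2$. The Cauchy–Schwarz inequality, (A.2), (A.6) and (A.7) give $\sqrt n\,\mathbb E|R_1|\le Cw$.

To bound $R_2$, write $u=d^*-x$. Since $\Delta'(d^*)=0$, we have $b=c_1u$ and $\|\Delta\|-\Delta(x)=c_2u^2/2$, where $c_1,c_2$ are values of $-\Delta''$ between $x$ and $d^*$. Both lie in $[\kappa,L]$ and differ from $\hat c$ by at most $\zeta+L|u|^\gamma$. Hence

$$\sqrt n\,\mathbb E|R_2|\le C\sqrt n\,\mathbb E\big[u^2(\zeta+|u|^\gamma)\big]\le C\sqrt w\,\big(w+(rw)^\gamma\big)\le Cw .$$

Here $(rw)^\gamma\le w$, because either $\gamma=1$ or $r^\gamma=w$.

If $d_f$ is an end point, (A.9) holds with $\xi=R_1=R_2=0$.

*Step 5: the rejection probability.* Let $n_1,n_2$ be the group sizes in Step (5). Both are of order $n$. Put

$$\theta=\frac{\sigma}{\sqrt n}\Big(\frac{\sigma_1^2}{n_1}+\frac{\sigma_2^2}{n_2}\Big)^{-1/2}.$$

This quantity is bounded away from zero and equals 1 if $n_\ell/n=\sigma_\ell/\sigma$. Therefore $|\theta-1|\le C(e+(n-n')/n)$.

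By the Berry–Esseen theorem and (A.9), the rejection probability given the earlier stages is $\Phi(\theta y)+O(n^{-1/2})$, where

$$y=\mu_n(\Delta)-z_n\hat\sigma/\sigma-\sqrt n\,(\xi+R_1+R_2)/\sigma .$$

Moreover, $|\Phi(\theta y)-\Phi(y)|\le C|\theta-1|$ uniformly in $y$. Using (A.3), the bounds on $R_1,R_2$ and the probability of stopping, we find

$$\mathbb P(\text{reject})=\mathbb E\,\Phi\big(\mu_n(\Delta)-z_n-\sqrt n\,\xi/\sigma\big)+O(w+e).$$

As $\Phi'$ and $\Phi''$ are bounded, a second-order Taylor expansion and (A.8) prove (A.5).

*Step 6: level and power.* Under $H_0$ we have $\mu_n(\Delta)\le0$. Step 2 and (A.5) bound the unconditional rejection probability by $\alpha_n+C_1w$ for a constant $C_1$. Choose $C_0=C_1$ and $\alpha_n=\alpha-C_0w$, with $n$ so large that $\alpha_n\ge\alpha/2$. This proves (a).

At the alternatives in (b), the same bounds give a power of at least $\Phi(\mu_n(\Delta)-z_n)-Cw$. Since $|z_n-z|\le Cw$, (b) follows. ∎

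For Corollary 2.5, let $\tilde n=n+\lceil C'nw_n\rceil$. Once $C'w_n\le1$, we have $\pi_{\tilde n}(\Delta)-\pi_n(\Delta)\ge cC'w_n$, where $c>0$ depends only on $\mu_-,\mu_+,\alpha$. Since $w_{\tilde n}\le w_n$, the choice $C'=C/c$ proves the first claim. The second follows from Theorem 2.1(a). ∎

### A.4 An inequality for sequential Gaussian experiments

Let $\psi,\phi$ be measurable functions on $\mathcal D$ with $\psi^2+\phi^2\le1$, and let $0<B\le1$. For $u,v\in\mathbb R$, let $P_{u,v}$ be the law of a sequential, possibly randomized experiment with observations

$$X_t=n^{-1/2}\big(u\psi(d_t)+v\phi(d_t)/B\big)+\eta_t,\qquad \eta_t\sim N(0,1),\quad t\le n.$$

In the application, $u$ changes the height of the peak and $v$ moves it.

**Lemma A.3.** *Let $\mu>0$, $u_0=0$ and $u_{-1},u_1\in[B,1]$. Suppose that a decision $D\in\{0,1\}$ satisfies $P_{u_v,v}(D=1)\le\alpha$ for $v=0,\pm1$. Then*

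$$\min_{v=0,\pm1}P_{u_v+\mu,v}(D=1)\le\Phi(\mu-z)-cB^2,$$

*where $c>0$ depends only on $\alpha$ and $\mu$.*

*Proof.* All constants in this proof depend only on $\alpha$ and $\mu$. Write $\psi_t=\psi(d_t)$ and $\phi_t=\phi(d_t)$. Put $W=1-n^{-1}\sum\psi_t^2$, and add the observation $X_{n+1}=u\sqrt W+\eta_{n+1}$, which $D$ does not use. With all sums over $t\le n$, define

$$S=\frac{\sum\psi_tX_t}{\sqrt n}+\sqrt W X_{n+1},\quad U=\frac{\sum\phi_tX_t}{B\sqrt n},\quad V=\frac{\sum\psi_t\phi_t}{Bn},\quad Q=\frac{\sum\phi_t^2}{B^2n}.$$

Then $V^2\le Q\le W/B^2$, and

$$\frac{dP_{u,v}}{dP_{0,0}}=\exp\Big(uS+vU-\frac{u^2}2-uvV-\frac{v^2Q}2\Big).\tag{A.10}$$

By (A.1),

$$S-u-vV\sim N(0,1)\quad\text{under }P_{u,v}.\tag{A.11}$$

For $v=0,\pm1$, write $P_v=P_{u_v,v}$ and $Z_v=S-u_v-vV-z$. The density of $P_{u_v+\mu,v}$ with respect to $P_v$ is $\exp(\mu Z_v+\mu z-\mu^2/2)$. The test $1\{Z_v>0\}$ has size $\alpha$ and power $\Phi(\mu-z)$. Consequently,

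$$\mathcal L_v:=\mathbb E_v\big[(1\{Z_v>0\}-D)(e^{\mu Z_v}-1)\big]\le C\big(\Phi(\mu-z)-P_{u_v+\mu,v}(D=1)\big).$$

The integrand is non-negative, and it is at least $c\min(|Z_v|,1)$ wherever $D\ne1\{Z_v>0\}$. It suffices to prove that $\mathcal L=\max_v\mathcal L_v\ge cB^2$.

Let $I=[B/4,B/2]$. By (A.11), $P_0(Z_0\in I)\ge cB$. We split this event into three parts.

*Part 1: $D=0$.* Here $D$ disagrees with $1\{Z_0>0\}$, so

$$P_0(Z_0\in I,\,D=0)\le C\mathcal L/B .$$

*Part 2: the event $F=\{D=1,\,W>B^2\}$.* Given the data of the trial, $Z_0$ is normal with variance $W$. On $F$, its conditional density $p$ therefore satisfies

$$p(y)^2=e^{B^2/W}p(y-B)p(y+B)\le e\,p(y-B)p(y+B).$$

The Cauchy–Schwarz inequality gives

$$P_0(Z_0\in I,\,F)^2\le e\,P_0(Z_0\in I-B,\,F)\;P_0(Z_0\in I+B)\le C\,\frac{\mathcal L}B\,B=C\mathcal L .$$

For the first factor we used that $D=1$ while $Z_0\le-B/2$. For the second we used (A.11).

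*Part 3: $D=1$ and $W\le B^2$.* This part is covered by the two events

$$F_v=\{Z_0\in I,\ D=1,\ W\le B^2,\ vV\ge0\},\qquad v=\pm1 .$$

On $F_v$ we have $Q\le1$, $|V|\le1$ and $|S|\le|z|+1$. By (A.10), $dP_v/dP_0\ge ce^{vU}$ there. Furthermore,

$$Z_v=Z_0-u_v-|V|\le-(B+|V|)/2,$$

although $D=1$. With $\Xi=e^{vU}(B+|V|)$, it follows that

$$\mathbb E_0[1_{F_v}\Xi]\le C\mathcal L .$$

Next consider the auxiliary law $P'=P_{0,-2v}$. On $F_v$ its density with respect to $P_0$ is at least $e^{-2}e^{-2vU}$. By (A.11), $Z'=Z_0+2vV$ has the law $N(-z,1)$ under $P'$. On $F_v$ we have $B/4\le Z'\le2(B+|V|)$. Hence

$$\mathbb E_0[1_{F_v}\Xi^{-2}]\le C\,\mathbb E'\big[(Z')^{-2}1\{Z'\ge B/4\}\big]\le C/B .$$

Hölder's inequality, applied to $1=\Xi^{2/3}\,\Xi^{-2/3}$, yields $P_0(F_v)\le C\mathcal L^{2/3}B^{-1/3}$.

Add the three parts and divide by $B$. With $y=\mathcal L/B^2$ we obtain $c\le C(y+y^{1/2}+y^{2/3})$. Thus $y$ is bounded away from zero. ∎

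### A.5 Proof of Theorem 3.1 and Remark 3.2

We may assume that $\Delta_0(d^*)=\varepsilon$. Constants may now depend on all fixed quantities in the theorem. They do not depend on $n$, the trial or the small number $\vartheta$ introduced below. The letter $r$ is given a new meaning.

*Step 1: stability of the peak.* Let $\|p\|_{C^2}$ be sufficiently small. We claim that $\Delta_0+p$ belongs to $\mathcal R_\kappa$, is positive at its peak $d_p$, and satisfies

$$|d_p-d^*|\le\|p'\|/(2\kappa).\tag{A.12}$$

Since $\Delta_0''(d^*)\le-4\kappa$, we have $\Delta_0+p>0$ and $(\Delta_0+p)''\le-2\kappa$ on a fixed interval around $d^*$. Outside it, $|\Delta_0+p|\le\varepsilon-2\kappa(d-d^*)^2+\|p\|$. The peak therefore lies inside the interval, and $2\kappa(d_p-d^*)^2\le p(d_p)-p(d^*)$ gives (A.12).

The inequality defining $\mathcal R_\kappa$ holds inside the interval by Taylor's formula. It holds outside because $d_p\to d^*$ and $\|\Delta_0+p\|\to\varepsilon$ as $\|p\|_{C^2}\to0$.

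*Step 2: the perturbations.* In case (i), for $0<r\le1$, take

$$\psi(d)=\cos\frac{d-d^*}r,\qquad \phi(d)=\sin\frac{d-d^*}r .$$

In case (ii), take $r=1$ and $\psi=\Delta_0/\varepsilon$. Choose a component $\bar g$ of $g(\cdot,\beta_0)$ with $\bar g'(d^*)\ne0$, and let $\phi$ be a small multiple of $\bar g-\bar g(d^*)\psi$ with $\phi'(d^*)>0$. Since $1-\psi^2\ge2\kappa(d-d^*)^2/\varepsilon$ and $\phi(d^*)=0$, we can arrange that $\psi^2+\phi^2\le1$.

In both cases

$$\psi^2+\phi^2\le1,\qquad \psi(d^*)=1,\qquad \psi'(d^*)=\phi(d^*)=0,\qquad \phi'(d^*)=c_0/r$$

for a constant $c_0>0$. The $i$th derivatives of $\psi$ and $\phi$ are at most $Cr^{-i}$ for $i\le2$.

Put $\delta=\sigma/\sqrt n$ and $k_0=8\|\Delta_0''\|/c_0^2$. Determine $B$, and in case (i) also $r$, by

$$\delta=k_0B^3r^2,\qquad\text{together with}\quad B^2=\vartheta r^{s-2}\ \text{ in case (i)}.$$

For fixed $\vartheta$, the number $B^2$ is a constant multiple of $w_n$, and $r\le1$ for large $n$. Taking $\vartheta$ small and then $n$ large makes $B$ as small as we wish.

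Let $A=\delta/B=k_0B^2r^2$. For $0\le u\le1+\mu$ and $|v|\le1$ define

$$p_{u,v}=-\delta u\psi-Av\phi,\qquad m_1=m_1^0+\frac{\sigma_1}\sigma p_{u,v},\qquad m_2=m_2^0-\frac{\sigma_2}\sigma p_{u,v}.$$

The difference of these curves is $\Delta_{u,v}=\Delta_0+p_{u,v}$. We have $\|p_{u,v}\|_{C^2}\le CB^2$ and $\|p_{u,v}'\|\le CB^2r$. In case (i) also $\|p_{u,v}\|_{(s)}\le CAr^{-s}\le C\vartheta$.

Thus, for small $\vartheta$ and large $n$, all these pairs belong to $\mathcal M$ and have regular differences. By (A.12), their peaks $d'$ satisfy

$$\psi(d')\ge1-CB^4,\qquad |\phi(d')|\le CB^2.\tag{A.13}$$

The transformed responses $X_t=(-1)^{\ell_t}(Y_t-m^0_{\ell_t}(d_t))/\sigma_{\ell_t}$ follow the experiment of Section A.4.

*Step 3: three null pairs.* Write $M(u,v)=\|\Delta_{u,v}\|$. Evaluating $\Delta_{u,v}$ at the peak of $\Delta_{u+t,v}$, and using $\|\psi\|\le1$, gives

$$t\delta(1-CB^4)\le M(u,v)-M(u+t,v)\le t\delta,\qquad 0\le t\le1+\mu-u.\tag{A.14}$$

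By (A.13), $M(0,v)\le\varepsilon+CAB^2=\varepsilon+C\delta B$. Hence $M(1,v)<\varepsilon$ for small $B$.

For $v=\pm1$, consider the dose $d=d^*-4vB^2r/c_0$, which lies in $\mathcal D$ for small $B$. Taylor's formula and the choice of $k_0$ give

$$\Delta_0(d)\ge\varepsilon-AB^2,\qquad -\delta B\psi(d)\ge-AB^2,\qquad -Av\phi(d)\ge A(4B^2-CB^4).$$

Thus $M(B,v)\ge\varepsilon$. By continuity there are $u_{\pm1}\in[B,1]$ with $M(u_v,v)=\varepsilon$. This equation also holds for $v=0$ with $u_0=0$.

*Step 4: the loss.* The trial has level $\alpha$ at these three pairs. By Lemma A.3, its power at one of the pairs $(u_v+\mu,v)$ is at most $\Phi(\mu-z)-cB^2$.

By (A.14), this pair satisfies $\mu(1-CB^4)\le\mu_n\le\mu$. Its two-arm power is therefore at least $\Phi(\mu-z)-CB^4$. For small $B$ we have $\mu_n\ge\mu/2$, and the loss is at least $cB^2/2$. This proves (3.1).

*Step 5: the case $s<2$.* Let $\Delta_n$ be the stated multiple of $\Delta_0$. There is a constant $C_2$ such that $\Delta_n(d)\ge\varepsilon-C_2n^{-1/2}$ for $|d-d^*|\le n^{-1/4}$.

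Put $r=(\vartheta\sqrt n)^{-1/s}$. Since $s<2$, this interval contains $k_n\to\infty$ disjoint intervals of length $2r$. On any one of them, add to $m_1$ a rescaled smooth bump of height $C_2n^{-1/2}$. Its Hölder norm is at most $Cn^{-1/2}r^{-s}=C\vartheta$, so for small $\vartheta$ the result is a null pair in $\mathcal M_s$.

Under the alternative, one of the intervals receives at most $n/k_n$ patients in expectation. By the chain rule, the Kullback–Leibler divergence from the alternative to the corresponding null pair is at most $C/k_n$. Pinsker's inequality bounds the power by $\alpha+Ck_n^{-1/2}$.

If $\Delta_0\equiv\varepsilon$, the bumps can be placed anywhere in $\mathcal D$. Then $k_n\to\infty$ for every finite $s$, which proves Remark 3.2. ∎
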